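# $G$-recursion under imperfect randomization and imperfect irrelevance: sharp bounds for dynamic treatment strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Didelez (2010) showed that $G$-recursion recovers the consequence of a dynamic treatment strategy from observational data if the unobserved variables have no influence on the actions (sequential randomization), or none on later observations (sequential irrelevance). We let both conditions fail, at every stage and by stated amounts, and determine exactly what can still be concluded. The unobserved variables may be of any dimension and persist for any length of time. For a non-randomized strategy the possible consequences form an interval, whose endpoints are given by a pair of backward recursions. The two known results are degenerate cases, and we give a necessary and sufficient condition for the interval to collapse. One explicit model is least favourable for every convex measure of error. This yields a sharp multistage version of the bounding factor behind the E-value. It also yields the worst-case bias of $G$-recursion, in which departures from randomization add linearly while departures from irrelevance add in quadrature. More general relaxations, and randomized strategies, are treated exactly by a finite convex programme.

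**Keywords:** Causal inference, $G$-computation, Partial identification, Sensitivity analysis, Sequential decision theory, Stability.

## 1. Introduction

Suppose we wish to use clinical records to assess a rule for adjusting a patient's medication at monthly visits. The records show test results and prescriptions, but not the doctor's impression of how frail the patient is. That impression may have had a small effect on each prescription, and frailty may have had a small effect on each later test result. Since frailty persists, a treatment decision taken in the first month can still distort the analysis a year later. How wrong can our assessment of the rule be?

The standard tool for such assessments is the $G$-computation formula of Robins (1986). Dawid and Didelez (2010), henceforth DD, derive it as a backward recursion. They justify it by a property called *stability*, which they deduce from either of two assumptions: *sequential randomization* (their Theorem 6.1) or *sequential irrelevance* (their Theorem 6.2). In our example each assumption is nearly true, but neither theorem applies.

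We replace the two theorems by a single result that covers every degree of failure of the two assumptions, and that cannot be improved. It rests on a representation of the interventional regime. However complicated the unobserved process may be, the patient behaves as if following the observational law up to a random time, whose distribution is known, and a perturbed law from then on.

### 1.1. Related work

Much work since DD has concerned exact identification. Dawid and Constantinou (2014) clarify the role of positivity under sequential irrelevance. Shpitser and Sherman (2018) prove completeness, for unrestricted strategies, of the graphical algorithm of Tian (2008), and Jung, Park and Lee (2024) give a complete criterion for sequential adjustment. None of these results limits the error when an unobserved variable affects both the actions and the observations.

Without further assumptions one has bounds of the type of Robins (1989) and Manski (1990). For a single action, Ding and VanderWeele (2016) and Zhang, Xu and Tan (2025) obtain narrower bounds by restricting the association of the unobserved variable with both action and response. For several actions, Tan (2025) obtains sharp bounds under restrictions on treatment assignment alone. Namkoong et al. (2020) allow confounding at one decision, while Kallus and Zhou (2020) and Bruns-Smith and Zhou (2023) allow confounders without memory.

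The closest formulation to ours is that of Bruns-Smith (2021). He restricts the effect of a confounder on both actions and transitions when it is drawn afresh at each stage, and finds the persistent case much harder. To our knowledge, sharp multistage bounds that use both restrictions and allow arbitrary persistence have not been given before.

### 1.2. Overview

Sections 2 and 3 set out the problem and the relaxed conditions. Section 4 contains the main result: the exact set of possible consequences for a given observational distribution. In §5 we find the worst case over all observational distributions, and in §6 its dependence on the number of stages. Section 7 treats more general conditions, including a quantitative form of DD's graphical check.

## 2. Regimes and strategies

The variables arise in the order
$$L_1,U_1,A_1,\ \ldots,\ L_N,U_N,A_N,\ L_{N+1}\equiv Y .$$
The $L_i$ are observed, the $U_i$ are unobserved, and the $A_i$ are actions. Each takes finitely many values, but no bound is placed on the number of values of $U_i$. A bar denotes an initial segment, so that $\bar l_i=(l_1,\ldots,l_i)$.

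At stage $i$ we write $h=(\bar l_i,\bar a_{i-1})$ for the observed history, $u=\bar u_i$ for the unobserved history, $a$ for a value of $A_i$, and $l$ for a value of $L_{i+1}$. A *model* consists of a distribution for $(L_1,U_1)$ and kernels
$$p(a\mid h,u;o),\qquad p(l\mid h,a,u),\qquad p(u_{i+1}\mid h,a,l,u).$$
These generate the observational law $P_o$. The interventional law $P_e$ is obtained by replacing the first kernel by a known strategy $\pi(a\mid h)$ and keeping the others. In the language of DD, we assume extended stability and a control strategy.

Expressions such as $p(a\mid h)$, $p(l\mid h,a)$ and $p(u\mid h)$ denote conditional probabilities under $P_o$. The *observational distribution* $p$ is the margin of $P_o$ on the observed variables, and is regarded as known. We want the *consequence* $\mathrm E_e\,k$, where $k$ is a given function of $Y$, or more generally of the full observed history.

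Let $G$ be the law that draws $L_1$ from $p(l_1)$, each action from $\pi(a\mid h)$, and each later observation from $p(l\mid h,a)$. Call a history *reachable* if it has positive probability under $G$. We assume throughout the following condition (DD, Condition 8.1), which ensures stage by stage that $G$ is well defined.

**Condition 2.1 (Positivity).** If $h$ is reachable and $\pi(a\mid h)>0$, then $p(a\mid h)>0$.

From now on $h$ and $(h,a)$ are reachable unless otherwise stated. *$G$-recursion* starts from $V=k$ on full histories and computes
$$V(h,a)=\sum_l p(l\mid h,a)\,V(h,a,l),\qquad V(h)=\sum_a\pi(a\mid h)\,V(h,a). \tag{1}$$
Its output is $\sum_{l_1}p(l_1)V(l_1)=\mathrm E_G\,k$.

## 3. Two relaxed conditions

For each $(h,a)$ we specify a number $\rho(h,a)\in(0,1]$. We also specify a closed convex set $\mathcal B(h,a)$ of distributions on the support of $p(\cdot\mid h,a)$, which contains $p(\cdot\mid h,a)$.

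**Condition 3.1 (Partial randomization).** For every $u$,
$$\rho(h,a)\,p(a\mid h,u;o)\le p(a\mid h).$$

**Condition 3.2 (Partial irrelevance).** For every $u$,
$$p(\cdot\mid h,a,u)\in\mathcal B(h,a).$$

A model is *admissible* if it has observational distribution $p$ and satisfies both conditions. In an admissible model $P_e$ is concentrated on reachable histories.

### 3.1. Some comments

Condition 3.1 says that no unobserved history raises the probability of the action by more than a factor $1/\rho$. By Bayes's theorem it implies
$$p(u\mid h)\ \ge\ \rho(h,a)\,p(u\mid h,a). \tag{2}$$
Like the exposure parameter of Ding and VanderWeele (2016), it is one-sided; two-sided restrictions are treated in §§6 and 7.1. It always holds with $\rho(h,a)=p(a\mid h)$, so nothing is lost by taking
$$\rho(h,a)\ge p(a\mid h). \tag{3}$$
Equality in (3) means that nothing is assumed about how the actions were chosen.

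Sequential randomization is the case $\rho\equiv1$, with $\mathcal B$ as large as possible. Sequential irrelevance is the case $\mathcal B(h,a)=\{p(\cdot\mid h,a)\}$, with equality in (3).

The words "for every $u$" add nothing in these two cases. There, every configuration possible under $e$ is possible under $o$: this follows from Condition 2.1 in the first case, and is a hypothesis of DD's Theorem 6.2 in the second. At configurations impossible under both regimes, the kernels can be redefined at will.

## 4. Bounding the consequence

### 4.1. A switching representation

A *selection* $q$ is a choice of $q(\cdot\mid h,a)\in\mathcal B(h,a)$ for each $(h,a)$. Given $q$, consider the following process with two modes. It starts in mode 1, with $L_1$ drawn from $p(l_1)$. At each stage:

1. The action is drawn from $\pi(\cdot\mid h)$.
2. If the process is in mode 1, it switches permanently to mode 0 with probability $1-\rho(h,a)$.
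3. The next observation is drawn from $p(\cdot\mid h,a)$ in mode 1, and from $q(\cdot\mid h,a)$ in mode 0.

Let $P^q$ be the law of the observed history. Let $m$ be the probability of producing a given history while remaining in mode 1. Then $m$ does not depend on $q$:
$$m(l_1)=p(l_1),\quad m(h,a)=m(h)\,\pi(a\mid h)\,\rho(h,a),\quad m(h,a,l)=m(h,a)\,p(l\mid h,a).$$
The law $P^q$ is determined by $P^q(l_1)=p(l_1)$, by $P^q(h,a)=P^q(h)\pi(a\mid h)$, and by
$$P^q(h,a,l)=m(h,a)\,p(l\mid h,a)+\{P^q(h,a)-m(h,a)\}\,q(l\mid h,a). \tag{4}$$

**Theorem 4.1.**

*(a) In every admissible model, the law of the observed variables under $e$ is $P^q$ for some selection $q$.*

*(b) Suppose either that the strategy is non-randomized and (3) holds, or that (3) holds with equality throughout. Then every $P^q$ arises from an admissible model.*

**Proof.** (a) We show by induction on the stage that
$$P_e(h,u)\ge m(h)\,p(u\mid h). \tag{5}$$
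At the first stage there is equality. Given (5), multiply by $\pi(a\mid h)$ and use (2), to obtain
$$P_e(h,a,u)\ge m(h,a)\,p(u\mid h,a). \tag{6}$$
Now multiply (6) by the kernel of $(L_{i+1},U_{i+1})$, which is common to the two regimes. The left side becomes $P_e(h,a,l,\bar u_{i+1})$. The right side becomes
$$m(h,a)\,p(l,\bar u_{i+1}\mid h,a)=m(h,a,l)\,p(\bar u_{i+1}\mid h,a,l).$$
This is (5) at the next stage.

Fix $(h,a)$, and let $R(u)\ge0$ be the difference between the two sides of (6). Then $\sum_uR(u)=P_e(h,a)-m(h,a)$, and
$$P_e(h,a,l)=m(h,a)\,p(l\mid h,a)+\sum_uR(u)\,p(l\mid h,a,u).$$
Let $q(\cdot\mid h,a)$ be the average of the distributions $p(\cdot\mid h,a,u)$ with weights proportional to $R(u)$. If $R\equiv0$, take it to be $p(\cdot\mid h,a)$. By convexity it belongs to $\mathcal B(h,a)$. Thus $P_e$ satisfies the recursion that determines $P^q$.

(b) In both constructions below, once the history ceases to be reachable, all later observed variables follow their conditional distributions under $p$ and ignore the $U$'s.

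Suppose first that the strategy prescribes the action $a^*$ at $h$, and write $\rho=\rho(h,a^*)$. Let $U_i\in\{0,1\}$, with $U_0\equiv1$. If $U_{i-1}=0$ then $U_i=0$; otherwise $U_i=1$ with probability $\rho$. The observational action is chosen as follows.

- If $\rho=1$, it is drawn from $p(\cdot\mid h)$.
- If $\rho<1$, it equals $a^*$ with probability $U_i\,p(a^*\mid h)/\rho$, which is at most 1 by (3). The remaining probability is shared among the other actions in proportion to $p(a\mid h)$.

After $(h,a^*)$, the next observation has distribution $p(\cdot\mid h,a^*)$ if $U_i=1$, and $q(\cdot\mid h,a^*)$ if $U_i=0$.

Under $o$, induction shows that $U_{i-1}=1$ with certainty given a reachable $h$, and that $U_i=1$ with certainty given $(h,a^*)$. The observational distribution is therefore $p$, and Conditions 3.1 and 3.2 hold. Under $e$, the variable $U_i$ is the mode of the switching process, so the law is $P^q$.

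Suppose instead that (3) holds with equality. Draw $U_i$ from $p(\cdot\mid h)$ on the set of actions, and put $A_i=U_i$ under $o$. Draw the next observation from $p(\cdot\mid h,a)$ if $\bar A_i=\bar U_i$, and from $q(\cdot\mid h,a)$ otherwise. This model is admissible. Under $e$, agreement between $\bar A_i$ and $\bar U_i$ survives the action $a$ with probability $p(a\mid h)=\rho(h,a)$, so the law is again $P^q$. $\square$

Splitting off a common component by means of a minorization such as (2) is a familiar device for Markov chains (Nummelin, 1978). Here it is applied to the conditional distribution of the entire unobserved history, which is why no Markov assumption is needed.

### 4.2. Paired recursion

Start from $f=g=k$ on full histories, and compute backwards:
$$g(h,a)=\max_{q\in\mathcal B(h,a)}\sum_l q(l)\,g(h,a,l), \tag{7}$$
$$f(h,a)=\rho(h,a)\sum_l p(l\mid h,a)\,f(h,a,l)+\{1-\rho(h,a)\}\,g(h,a), \tag{8}$$
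$$g(h)=\sum_a\pi(a\mid h)\,g(h,a),\qquad f(h)=\sum_a\pi(a\mid h)\,f(h,a). \tag{9}$$
Put $K^+=\sum_{l_1}p(l_1)f(l_1)$. Define $K^-$ in the same way, with a minimum in (7).

**Theorem 4.2.** *In every admissible model, $K^-\le \mathrm E_e\,k\le K^+$. Under the hypothesis of Theorem 4.1(b), every point of $[K^-,K^+]$ is the consequence in some admissible model.*

**Proof.** For a selection $q$, define $f^q$ and $g^q$ by (7)–(9), using $q(\cdot\mid h,a)$ in place of the maximizer. These are the conditional expectations of $k$ in the switching process, given the history and given that the process entered the current stage in mode 1 or mode 0 respectively. Hence the expectation of $k$ under $P^q$ is $\sum_{l_1} p(l_1)f^q(l_1)$.

Backward induction gives $g^q\le g$ and $f^q\le f$, with equality when $q$ selects a maximizer in (7) everywhere. The lower bound is symmetric. The expectation is continuous in $q$ and the set of selections is convex, so all intermediate values occur. Now apply Theorem 4.1. $\square$

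Equation (7) alone is robust dynamic programming (Iyengar, 2005), and (8) couples it to $G$-recursion. The only extra work at each history is one linear optimization over $\mathcal B(h,a)$. If all the ingredients depend on the history only through a recursively updated summary, so do $f$ and $g$, however long the memory of the unobserved process.

### 4.3. When $G$-recursion is exact

Call $(h,a)$ *exposed* if $\rho<1$ at $(h,a)$ or at some earlier stage of that history.

**Corollary 4.3.** *$G$-recursion gives the correct consequence in every admissible model if*
$$\sum_l\{q(l)-p(l\mid h,a)\}\,V(h,a,l)=0\quad\text{for all exposed }(h,a)\text{ and all }q\in\mathcal B(h,a). \tag{10}$$
*Under the hypothesis of Theorem 4.1(b), if (10) fails then the consequence cannot be identified by any method.*

**Proof.** Express $k-\mathrm E_G\,k$ as the sum of the successive increments of $V$ along the history. Under $P^q$, the increments due to $L_1$ and to the actions have mean zero. By (1) and (4), the mean of the whole sum is therefore
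$$\sum_{(h,a)}\{P^q(h,a)-m(h,a)\}\sum_l\{q(l\mid h,a)-p(l\mid h,a)\}\,V(h,a,l).$$
The first factor vanishes unless $(h,a)$ is exposed. This proves sufficiency.

If (10) fails at $(h,a)$, use the offending $q$ there and $p$ everywhere else. Only one term survives, and its first factor is $G(h,a)-m(h,a)>0$. This selection and the selection $q\equiv p$ give two admissible models with different consequences. $\square$

Under sequential randomization nothing is exposed, and under sequential irrelevance $q=p$. In either case $P^q=G$, which gives both stability and the validity of $G$-recursion, as in DD. Condition (10) is weaker than either. It allows randomization up to a stage determined by the patient's history, with irrelevance thereafter. It also requires irrelevance only for the mean of the single function $V$.

### 4.4. Extended positivity

The binary model in Theorem 4.1(b) has unobserved states in which the prescribed action is never taken under $o$. DD's *extended positivity* condition excludes this. Imposing it does not narrow the bounds for a non-randomized strategy, provided that $p(\cdot\mid h,a)$ lies in the relative interior of $\mathcal B(h,a)$.

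To see this, fix a small $\epsilon>0$ and modify the model as follows. Let $\eta=P_o(U_{i-1}=0\mid h)$.

- If $\rho=1$, generate $U_i$ and $A_i$ as before, and put $\eta'=\eta$.
- If $\rho<1$, remain in mode 1 with probability $\rho/(1-\eta)$. Give $a^*$ probability $(1-\epsilon)p(a^*\mid h)/\rho$ in mode 1 and $\epsilon\, p(a^*\mid h)/(1-\rho)$ in mode 0. Put $\eta'=\epsilon$.

In both cases $\eta'=P_o(U_i=0\mid h,a^*)$. Draw the next observation from $q$ in mode 0, and from $(p-\eta'q)/(1-\eta')$ in mode 1. The next value of $\eta$ is then $\eta'q(l)/p(l)$, so $\eta=O(\epsilon)$ at every stage.

For small $\epsilon$ all these kernels satisfy the conditions, the observational distribution is exactly $p$, and $a^*$ has positive probability in every state. As $\epsilon\to0$, the interventional law tends to $P^q$.

## 5. A least favourable model

We now seek bounds that do not involve $p$. Let $\rho_1,\ldots,\rho_N\in(0,1]$ be constants. Let $X_1,\ldots,X_N$ be independent non-negative random variables, each with mean 1 and finitely many values.

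**Condition 5.1.** At stage $i$, Condition 3.1 holds with $\rho(h,a)=\rho_i$. Condition 3.2 holds with $\mathcal B(h,a)$ the closed convex set of those $q$ for which
$$\sum_l p(l\mid h,a)\,\psi\!\left(\frac{q(l)}{p(l\mid h,a)}\right)\le \mathrm E\,\psi(X_i)\quad\text{for every convex }\psi:\mathbb R\to\mathbb R. \tag{11}$$

The main example is a bound on relative risks,
$$\lambda_i\,p(l\mid h,a)\le p(l\mid h,a,u)\le\Lambda_i\,p(l\mid h,a), \tag{12}$$
with $0\le\lambda_i\le1\le\Lambda_i<\infty$. Since a convex function lies below its chords, (12) implies (11), where $X_i$ is the variable of mean 1 with values in $\{\lambda_i,\Lambda_i\}$.

Put $r_0=1$ and $r_i=\rho_1\cdots\rho_i$, and define
$$z(x_1,\ldots,x_N)=r_N+\sum_{j=1}^N(r_{j-1}-r_j)\,x_jx_{j+1}\cdots x_N,\qquad Z=z(X_1,\ldots,X_N). \tag{13}$$
Equivalently $Z=Z_N$, where
$$Z_0=1,\qquad Z_i=r_i+(Z_{i-1}-r_i)X_i. \tag{14}$$

**Theorem 5.1.** *Let $W=P_e/G$ be the likelihood ratio for the full observed history. Under Condition 5.1, for every strategy, randomized or not,*
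$$\mathrm E_G\,\psi(W)\le \mathrm E\,\psi(Z)\quad\text{for every convex }\psi .$$
*There is a single model satisfying Condition 5.1, with a static strategy, in which equality holds for every $\psi$.*

**Proof.** Let $W_i$ be the likelihood ratio for the history up to $L_{i+1}$, so that $W_0=1$ and $W_N=W$. At stage $i$ we have $m(h,a)=r_iG(h,a)$ and $P_e(h,a)=W_{i-1}G(h,a)$. By Theorem 4.1(a) we may divide (4) by $G(h,a,l)$, to get
$$W_i=r_i+(W_{i-1}-r_i)\,\frac{q(l\mid h,a)}{p(l\mid h,a)}. \tag{15}$$
Define $\tilde\psi(w)=\mathrm E\,\psi\{r_i+(w-r_i)X_i\}$, which is convex in $w$. Applying (11) to the convex function $x\mapsto\psi\{r_i+(W_{i-1}-r_i)x\}$ gives
$$\mathrm E_G\{\psi(W_i)\mid h,a\}\le\tilde\psi(W_{i-1}).$$
By induction on $i$, therefore,
$$\mathrm E_G\,\psi(W_i)\le \mathrm E_G\,\tilde\psi(W_{i-1})\le \mathrm E\,\tilde\psi(Z_{i-1})=\mathrm E\,\psi(Z_i).$$

For equality, let the observed variables be independent under $p$. Take $L_1$ constant, $A_i$ binary with $p(A_i=1)=\rho_i$, and $L_{i+1}$ distributed as $X_i$. Let the strategy always choose 1, and select $q(l)=l\,p(l)$. Theorem 4.1(b) supplies an admissible model, and in it (15) coincides with (14). $\square$

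The variable $Z$ is the likelihood ratio for a change-point with a given prior distribution (Shiryaev, 1963). In the limit $\rho_1\to0$ it becomes $X_1\cdots X_N$, and the theorem reduces to a composition inequality of the kind used in differential privacy (Kairouz, Oh and Viswanath, 2015; Dong, Roth and Su, 2022).

**Corollary 5.2.** *Suppose Condition 3.1 holds with constants $\rho_i$, and (12) holds. Then*
$$z(\lambda_1,\ldots,\lambda_N)\,\mathrm E_G\,k\ \le\ \mathrm E_e\,k\ \le\ z(\Lambda_1,\ldots,\Lambda_N)\,\mathrm E_G\,k\qquad(k\ge0), \tag{16}$$
$$|\mathrm E_e\,k-\mathrm E_G\,k|\ \le\ \tfrac12\,\mathrm E|Z-1|\qquad(0\le k\le1). \tag{17}$$
*The bound (17) is attained. So are both bounds in (16), provided that $\lambda_i<1<\Lambda_i$ for all $i$.*

**Proof.** For (16), let $\psi$ be the distance from the interval $[z(\lambda),z(\Lambda)]$. Then $\mathrm E\,\psi(Z)=0$, so $W$ lies in that interval. For (17), take $\psi(w)=\frac12|w-1|$, for which $\mathrm E_G\,\psi(W)$ is the total variation distance between $P_e$ and $G$.

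In the least favourable model, the three bounds are attained by taking $k$ to be the indicator of $\{L_{i+1}=\lambda_i\text{ for all }i\}$, of $\{L_{i+1}=\Lambda_i\text{ for all }i\}$, and of $\{W>1\}$, respectively. $\square$

**Example 5.1.** Let $\rho_i=\lambda_i=\rho$ for every $i$. The lower factor in (16) is
$$\rho^N\{1+N(1-\rho)\}.$$
For $N=1$, equating this to $1/\mathit{RR}$ gives $1/\rho=\mathit{RR}+\sqrt{\mathit{RR}(\mathit{RR}-1)}$. This is the E-value formula of VanderWeele and Ding (2017), although our $\rho$ compares the treated with the whole population and theirs compares them with the untreated.

For $N=10$ and $\rho=0.95$, the true risk is at least $0.898$ times that given by $G$-recursion. Either restriction used alone would give only $0.599$. Multiplying ten single-stage factors would give $0.975$, which is not a valid bound because it ignores persistence. $\square$

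## 6. Dependence on the horizon

Take $\lambda_i=1-\delta_i$ and $\Lambda_i=1+\delta_i$ in (12), with $0\le\delta_i\le1$. Let $\beta$ be the largest value of $|\mathrm E_e\,k-\mathrm E_G\,k|$ over all models, strategies and functions $0\le k\le1$ that meet the hypotheses of Corollary 5.2.

Every observational distribution also arises from a model without unobserved variables, in which $P_e=G$. Hence every method based on $p$ has worst-case error at least $\beta/2$.

Define
$$c_i=1-r_i,\qquad s_i=\sum_{j\ge i}\delta_j^2,\qquad \Delta_i=\min(1,s_i)-\min(1,s_{i+1}),\qquad S^2=\sum_{i=1}^Nc_i^2\Delta_i .$$
The $c_i$ are non-decreasing, $\Delta_i\le\delta_i^2$, and $\sum_i\Delta_i\le1$.

**Theorem 6.1.** *For all $N$ and all $(\rho_i)$ and $(\delta_i)$,*
$$S/4\le\beta\le2S .$$
*If we also require $p(a\mid h,u;o)\ge\rho_i\,p(a\mid h)$, the worst-case bias is still at least $\kappa_0S$, for an absolute constant $\kappa_0>0$.*

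**Proof.** We have $\beta=\frac12\mathrm E|Z-1|$, with $X_i=1+\delta_i\varepsilon_i$ for independent random signs $\varepsilon_i$.

*Upper bound.* Let $n$ be the last index with $s_n\ge1$, or 0 if there is none. By (14), $Z_i-1=(Z_{i-1}-1)X_i+c_i\delta_i\varepsilon_i$. Hence
$$Z-1=(Z_n-1)\prod_{j>n}X_j+\sum_{i>n}c_i\delta_i\varepsilon_i\prod_{j>i}X_j .$$
If $n=0$ the first term vanishes. Otherwise, since $Z_n\ge r_n$ and $\mathrm EZ_n=1$, its expected absolute value is at most $2c_n$. Moreover $c_n\le S$, because $\sum_{i\ge n}\Delta_i=1$.

The terms of the sum are orthogonal, and $\Delta_i=\delta_i^2$ for $i>n$. So the sum has mean square
$$\sum_{i>n}c_i^2\delta_i^2\prod_{j>i}(1+\delta_j^2)\le \exp(1)\,S^2 .$$
Thus $\mathrm E|Z-1|\le\{2+\exp(\frac12)\}S\le4S$.

*Lower bound.* We may suppose $S>0$. Replacing each $\delta_i$ by $\sqrt{\Delta_i}$ shrinks the class of models and leaves $S$ unchanged, so we may also suppose $\delta_i^2=\Delta_i$. Put $t_i=c_i\delta_i/S$, so that $\sum t_i^2=1$ and $\sum t_i\delta_i\le1$.

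We test against a complex product of the kind used by Salem and Zygmund (1947):
$$F=\prod_i(1+\sqrt{-1}\,t_i\varepsilon_i).$$
Then $\mathrm EF=1$ and $|F|\le\exp(\frac12)$. Also
$$\mathrm E(X_j\cdots X_NF)=\prod_{i\ge j}(1+\sqrt{-1}\,t_i\delta_i).$$
The imaginary part of this product is $e_1-e_3+e_5-\cdots$, where $e_n$ is the $n$th elementary symmetric function of $(t_i\delta_i)_{i\ge j}$. Since $e_1\le1$ and $e_{n+1}\le e_ne_1/(n+1)$, it is at least $\frac56e_1$. By (13),
$$\exp(\tfrac12)\,\mathrm E|Z-1|\ \ge\ \operatorname{Im}\mathrm E\{(Z-1)F\}\ \ge\ \tfrac56\sum_j(r_{j-1}-r_j)\sum_{i\ge j}t_i\delta_i=\tfrac56\sum_ic_it_i\delta_i=\tfrac56S .$$
Hence $\mathrm E|Z-1|\ge S/2$.

The last assertion is proved in the Appendix. $\square$

**Example 6.1.** Suppose $\rho_i=\rho$ and $\delta_i=\delta$. The $\Delta_i$ are then non-decreasing, so the stages $i\ge N/2$ carry at least half of their total. At those stages $c_i\ge c_N/2$. It follows that, to within absolute constants, the worst-case bias is
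$$(1-\rho^N)\,\min(1,\delta\sqrt N).$$
If $\rho$ and $\delta$ vary with $N$, the bias tends to zero if and only if $\min\{N(1-\rho),\ \delta\sqrt N\}\to0$. Over a long study, DD's two conditions therefore differ greatly in robustness. An argument from randomization alone needs departures of order $o(1/N)$ at each stage, whereas an argument from irrelevance alone needs only $o(1/\sqrt N)$. $\square$

## 7. More general conditions

### 7.1. Other restrictions on the actions

Let $\mathcal C(h)$ be any polytope of distributions for the action that contains $p(\cdot\mid h)$. We replace Condition 3.1 by the following.

**Condition 7.1.** For every $u$, $p(\cdot\mid h,u;o)\in\mathcal C(h)$.

This covers two-sided bounds on relative risks or odds ratios, such as the marginal sensitivity model of Tan (2006).

Along a reachable history, let $v_j$ range over the vertices of the polytope at stage $j$, so that each $v_j$ is a distribution for $A_j$. Introduce non-negative unknowns $x(h;\bar v_{i-1})$ and $x(h;\bar v_i)$ for each $h$ at stage $i$, and $x(\omega;\bar v_N)$ for each reachable full history $\omega$. Consider the constraints
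$$x(l_1)=p(l_1),\qquad\sum_{v_i}x(h;\bar v_i)=x(h;\bar v_{i-1}), \tag{18}$$
$$x(h,a,\cdot\,;\bar v_i)\in x(h;\bar v_i)\,\mathcal B(h,a), \tag{19}$$
$$\sum_{\bar v_i}x(h;\bar v_i)\prod_{j\le i}v_j(a_j)=p(h,a),\qquad\sum_{\bar v_i}x(h,a,l;\bar v_i)\prod_{j\le i}v_j(a_j)=p(h,a,l). \tag{20}$$
Here $a_i=a$. The first equation in (20) is imposed for every action $a$, whether or not $(h,a)$ is reachable.

**Theorem 7.1.** *For any strategy, the interventional laws of the observed variables that are compatible with $p$ and with Conditions 3.2 and 7.1 are exactly those of the form*
$$P_e(\omega)=\prod_{i=1}^N\pi(a_i\mid\bar l_i,\bar a_{i-1})\ \sum_{\bar v_N}x(\omega;\bar v_N), \tag{21}$$
*where $x$ satisfies (18)–(20). Sharp bounds on any consequence are thus given by a finite convex programme, which is linear if each $\mathcal B(h,a)$ is a polytope.*

**Proof.** Given a model, write $p(\cdot\mid h,u;o)=\sum_vw(v\mid h,u)\,v$ as a mixture of vertices. With $h_j=(\bar l_j,\bar a_{j-1})$, put
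$$x(h;\bar v_i)=\sum_{\bar u_i}\prod_{j\le i}p(l_j,u_j\mid h_{j-1},a_{j-1},\bar u_{j-1})\,w(v_j\mid h_j,\bar u_j),$$
where the first factor for $j=1$ is $p(l_1,u_1)$. Define $x(h,a,l;\bar v_i)$ by the same sum with the extra factor $p(l\mid h,a,\bar u_i)$.

Summing over $v_i$ and $u_i$ gives (18), and convexity gives (19). Since $\sum_vw(v\mid h,u)v(a)=p(a\mid h,u;o)$, we obtain (20). Since $\sum_vw(v\mid h,u)=1$, we obtain (21).

Conversely, given $x$, let $U_i=v_i$ with probability $x(h;\bar v_i)/x(h;\bar v_{i-1})$. Under $o$, draw $A_i$ from the distribution $U_i$. Draw the next observation from $x(h,a,\cdot\,;\bar v_i)/x(h;\bar v_i)$. Wherever these ratios are undefined, use any kernel that satisfies the conditions. After an unreachable history, follow $p$.

The model satisfies Condition 7.1 by construction and Condition 3.2 by (19). The products of the ratios telescope. So (20) shows that every reachable history, and every first departure from the reachable histories, has the correct observational probability. The observational distribution is therefore $p$, and the interventional law is (21). $\square$

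For binary actions each $\mathcal C(h)$ has at most two vertices. One unobserved binary variable per stage is then enough to produce every possible interventional law.

### 7.2. Bounds without stability

DD's Theorem 8.2 justifies $G$-recursion for $Y$ alone in some problems where stability fails. It too has a sharp quantitative form. We drop Condition 3.2 for this subsection.

Let $T_i$ be a subvector of $\bar U_i$ such that $p(a\mid h,u;o)$ depends on $u$ only through $T_i$. Following DD, let $P_i$ be the law under which $A_1,\ldots,A_i$ arise observationally and the later actions follow $\pi$. Thus $P_0=P_e$.

**Condition 7.2.** At stage $i$, whenever $p(T_i=t\mid h)>0$,
$$\lambda_i\,P_i(y\mid h,a)\le P_{i-1}(y\mid h,a,t)\le\Lambda_i\,P_i(y\mid h,a).$$

**Theorem 7.2.** *Under Condition 3.1 with constants $\rho_i$, and Condition 7.2,*
$$G(y)\prod_{i=1}^N\{\rho_i+(1-\rho_i)\lambda_i\}\ \le\ P_e(y)\ \le\ G(y)\prod_{i=1}^N\{\rho_i+(1-\rho_i)\Lambda_i\}.$$
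*If $\lambda_i<1<\Lambda_i$ for all $i$, each bound is attained.*

**Proof.** Under both $P_{i-1}$ and $P_i$, the action $A_i$ is independent of $\bar U_i$ given $(h,T_i)$. All other kernels of the two laws agree. Hence
$$P_{i-1}(y\mid h,a)=\sum_tp(t\mid h)\,P_{i-1}(y\mid h,a,t),\qquad P_i(y\mid h,a)=\sum_tp(t\mid h,a)\,P_{i-1}(y\mid h,a,t).$$
By (2), the numbers $p(t\mid h)-\rho_i\,p(t\mid h,a)$ are non-negative, and their sum is $1-\rho_i$. So $P_{i-1}(y\mid h,a)$ lies between $\rho_i+(1-\rho_i)\lambda_i$ and $\rho_i+(1-\rho_i)\Lambda_i$ times $P_i(y\mid h,a)$.

Put $F_0=P_e(y)$ and $F_i=\sum G(h,a)P_i(y\mid h,a)$, where the sum is over stage $i$. Then $F_N=G(y)$. Under $P_{i-1}$, the variables $L_i$ and $A_i$ have the same conditional distributions, given the observed past, as under $G$. So $F_{i-1}=\sum G(h,a)P_{i-1}(y\mid h,a)$, again summing over stage $i$. The stagewise bounds thus hold between $F_{i-1}$ and $F_i$, and we multiply them together.

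For sharpness, take no covariates, and independent binary $T_i=U_i$ with $P(U_i=1)=\rho_i$. Let $A_i=U_i$ under $o$ and $A_i=1$ under $e$. Let $Y$ be binary, equal to 1 with probability $\epsilon\prod_{i:U_i=0}\Lambda_i$. For small $\epsilon$ both conditions hold, and the upper bound is attained at $y=1$. For the lower bound, use $\lambda_i$ in place of $\Lambda_i$. $\square$

To recover DD's theorem, take $T_i$ to be the parents of $A_i$ outside the observed history. In the moral graph used for their check at stage $i$, the regime node is adjacent to every member of $T_i$. So if the observed history separates $Y$ from the regime node, it also separates $Y$ from $T_i$. Condition 7.2 then holds with $\lambda_i=\Lambda_i=1$, and that stage contributes a factor 1. Only the stages that fail the check contribute to the bound.

## 8. Discussion

### 8.1. What has been gained

Sequential randomization and sequential irrelevance are the two extreme members of a family of assumptions. For each member we have found exactly which interventional laws the data leave possible. Under Condition 3.1 the answer needs only one more value function than $G$-recursion itself. The worst case over all data has a closed form, and no method based on the observational distribution can reduce the worst-case error of $G$-recursion by more than a factor of 2.

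### 8.2. Limitations and further problems

Like the conditions they replace, $\rho$ and $\mathcal B$ must be justified from knowledge of the subject matter. The choice $\rho(h,a)=p(a\mid h)$ is an exception, since it assumes nothing.

For a randomized strategy and general $\rho$, the paired recursion is valid, but we have not shown it to be sharp for each $p$. Theorem 7.1 gives the sharp answer at greater cost. For two-sided restrictions on the actions, we have determined the worst case over all $p$ only to within a constant factor.

We have not considered sampling error, or the choice of a strategy that maximizes $K^-$. The latter does not reduce directly to dynamic programming, since the same action must serve both $f$ and $g$.

## Appendix: The two-sided lower bound

We prove the last assertion of Theorem 6.1. Suppose $S>0$, and put
$$\gamma_i=r_{i-1}-r_i,\qquad\theta_i=\sqrt{\Delta_i}/3,\qquad t_i=c_i\sqrt{\Delta_i}/S .$$

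**The model.** There is a single unobserved variable $U=\pm1$, with equal probabilities, and $L_1$ is constant. Given $U$ and the past, the binary action $A_i$ equals 1 under $o$ with probability $1/\{1+\exp(-\gamma_iU)\}$. The observation $L_{i+1}=\pm1$ has mean $\theta_iU$. The strategy always chooses 1.

The two values of $U$ give action probabilities in the ratio $\exp(\gamma_i)$. This is at most $1/\rho_i$, because $\gamma_i\le1-\rho_i\le-\log\rho_i$. So both restrictions on the actions hold. Condition (12) holds because $\theta_i\le\frac13$, whence
$$\frac{1+\theta_i}{1-\theta_i}\le1+3\theta_i\le1+\delta_i,\qquad\frac{1-\theta_i}{1+\theta_i}\ge1-\delta_i .$$

Let $y_i=\sum_{j<i}L_{j+1}\operatorname{artanh}\theta_j$. By Bayes's theorem, the mean of $L_{i+1}$ given the observed past is $\theta_i\tanh y_i$ under $P_e$, and $\theta_i\tanh(y_i+c_i/2)$ under $G$. Call the difference $d_i$, so that $0\le d_i\le\theta_ic_i/2$. Let $M=G/P_e$. All norms below are taken under $P_e$.

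**Second moment.** We have $\operatorname{artanh}\theta_j\le\frac98\theta_j$ and $\sum\theta_j^2\le\frac19$. Splitting $y_i$ into its martingale and predictable parts under $G$ gives $\mathrm E_G|y_i|\le\frac38+\frac18$. Hence $G(|y_i|\le1)\ge\frac12$, and so
$$\mathrm E_G\,d_i\ge\tfrac14\theta_ic_i\operatorname{sech}^2(3/2).$$
Under $P_e$ the statistic $T=\sum_it_i(L_{i+1}-\theta_i\tanh y_i)$ has mean 0 and variance at most 1. Therefore
$$\|M-1\|_2\ \ge\ \mathrm E_e\{(M-1)T\}=\sum_it_i\,\mathrm E_G\,d_i\ \ge\ \kappa S,\qquad\kappa=\tfrac1{12}\operatorname{sech}^2(3/2).$$

**Fourth moment.** We have $M=\prod_i(1+\eta_i)$, where
$$\eta_i=\frac{L_{i+1}d_i}{1+\theta_iL_{i+1}\tanh y_i}.$$
Under $P_e$ the $\eta_i$ are martingale differences, with $|\eta_i|\le b_i:=c_i\sqrt{\Delta_i}/4$. The convexity induction in the proof of Theorem 5.1, with each $r_i$ replaced by 0, gives
$$\|M-1\|_4\le\Big\|\prod_i(1+b_i\varepsilon_i)-1\Big\|_4 .$$
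The inequality of Bonami (1970) states that, for independent random signs and real coefficients $\alpha_J$,
$$\Big\|\sum_J\alpha_J\prod_{i\in J}\varepsilon_i\Big\|_4^2\le\sum_J3^{|J|}\alpha_J^2 .$$
Since $\sum b_i^2=S^2/16$ and $S\le1$, it follows that
$$\|M-1\|_4^2\le\prod_i(1+3b_i^2)-1\le \exp(3S^2/16)-1\le S^2 .$$

**Conclusion.** Hölder's inequality gives $\|M-1\|_2^3\le\|M-1\|_1\|M-1\|_4^2$, so $\|M-1\|_1\ge\kappa^3S$. When $k$ is the indicator of $\{M>1\}$, the bias is $\frac12\|M-1\|_1$. We may therefore take $\kappa_0=\kappa^3/2$. $\square$
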